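# Which Incentives Make Information Safe? A Converse for Bayesian Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public information can increase congestion, but it cannot do so under marginal-cost tolls that adapt to the signal. We ask which other incentives have this property. We study nonatomic games whose latencies are polynomials with positive coefficients, including a constant and a linear term. Incentives are *local*: the charge on an edge depends only on its flow, its fixed class and the public belief about it, and it keeps user cost strictly increasing in flow. We identify every local mechanism under which information never hurts, for any demand and prior, on parallel networks. Each one fixes a menu of flows in advance, through belief-independent priorities, and routes optimally within that menu. If subsidies are excluded and the guarantee must hold on all networks, only marginal-cost pricing remains, up to a rescaling of user costs. We also measure how badly other mechanisms fail on parallel networks. For single-class mechanisms that use only expected latencies and do not depend on the unit of traffic, the worst-case harm of information equals the price of anarchy. Finally, we find the least worst-case harm attainable by local tolls capped at a given multiple of latency.

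## I. Introduction

An operator who learns the state of a road network must decide what to tell its users. Because users ignore the delay they impose on others, an accurate announcement can leave everyone worse off. Ferguson, Brown and Marden [1], [2] showed that money removes this risk: if tolls induce the optimal flow after every signal, then no public signal raises expected latency.

That remedy asks for much more than the goal appears to need. An operator may be content with imperfect routing and want only an assurance that announcements will not backfire. One might hope to buy this assurance with capped tolls, or with tolls that are only approximately right. This work determines when that is possible for incentives computed edge by edge.

Earlier work on the value of public information in routing mostly holds the incentives fixed. Griesbach et al. [3] characterize the single-commodity networks on which full revelation is always optimal when latencies are affine with uncertain offsets. Bhaskar et al. [4] and Nachbar and Xu [5] bound the loss from full revelation by the price of anarchy, and [5] gives untolled examples that attain the bound. Saray et al. [6] study the benefit of ignorance on lattices of randomly fast and slow roads.

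Two characterizations are closer in spirit. Brown and Marden [7] identify the network-agnostic tolls that never do worse than *no tolls* when price sensitivities are unknown. On parallel networks these include all conservatively scaled marginal-cost tolls. Our benchmark is *no information*, and the answer is different. Whitmeyer [8] characterizes the belief distortions under which more information is better in every single-agent decision problem. His step from local to global constancy has a counterpart in our Lemma 2. Here, however, the objective is fixed and a mechanism need not act as a belief distortion. To our knowledge, no converse to the guarantee of [1] was previously known.

## II. Model

### A. Congestion Games

A game $G$ routes a demand $r>0$ over a finite set $E$ of parallel edges. A flow is a vector $f\ge 0$ with $\sum_e f_e=r$. Each edge has a fixed *class* $k(e)$ from a countable set, such as its number of lanes. Classes allow incentives to treat edges differently, and they place no restriction on latencies.

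Fix a finite set of degrees $\mathcal D\supseteq\{0,1\}$ with maximum $D$, and let $\mathcal A=(0,\infty)^{\mathcal D}$. An edge with coefficients $a\in\mathcal A$ has latency and marginal cost
$$\ell(x;a)=\sum_{d\in\mathcal D}a_dx^d,\qquad m(x;a)=\sum_{d\in\mathcal D}(d+1)a_dx^d .$$
Given $\alpha\in\mathcal A^E$, the total latency is
$$\mathcal L(f;\alpha)=\sum_e f_e\,\ell(f_e;\alpha_e)=\sum_e\int_0^{f_e}m(x;\alpha_e)\,dx .$$

### B. Information Signalling

The vector $\alpha$ is drawn from a prior $\mu_0$ with compact support in $\mathcal A^E$. As in [1], a signalling policy $\pi$ is a finite partition of the support, and the cell containing $\alpha$ is announced publicly. Cell $i$ has probability $\rho_i>0$ and posterior $\mu_i$. A distribution in the second argument of $\ell$, $m$ or $\mathcal L$ denotes the expectation, which by linearity equals the value at the mean.

### C. Local Incentives

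A *local mechanism* $T$ charges $\tau_k(x;\nu)\in\mathbb R$ on a class-$k$ edge with flow $x$, when the public belief about that edge's coefficients is $\nu$. The same rule is used for every network, demand and prior. Users experience the cost
$$c_k(x;\nu)=\ell(x;\nu)+\tau_k(x;\nu).$$
The marginal-cost toll $\tau=x\ell'$ is local, gives $c=m$, and induces the same flows as the tolls of [1]. We require the following of every local mechanism.

**Assumption 1.** Each $c_k(\cdot;\nu)$ is strictly increasing, left-continuous and bounded below on $(0,\infty)$.

Jumps in $x$ are allowed, and no regularity in $\nu$ is assumed. Write $c^-=c$ and $c^+$ for the left and right limits in $x$, with $c^-(0)=-\infty$. We abbreviate the cost and marginal cost of edge $e$ under the current belief by $c_e$ and $m_e$.

The *Nash flow* $f^T(\mu)$ is the unique minimizer of the strictly convex Beckmann potential $\sum_e\int_0^{f_e}c_e(x)\,dx$. Equivalently, there is a *price* $p$ with
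$$c_e^-(f_e)\le p\le c_e^+(f_e)\qquad\text{for all }e\in E. \tag{1}$$
For continuous costs this is the usual Wardrop condition. The potential also defines the Nash flow on general networks, which appear only in Theorem 2(b).

Let $\mathcal L^T(\pi)=\sum_i\rho_i\,\mathcal L(f^T(\mu_i);\mu_i)$, and let $\emptyset$ denote the policy that reveals nothing. The *benefit* of $\pi$ is $\mathcal L^T(\emptyset)-\mathcal L^T(\pi)$. We call $T$ **safe** if the benefit is nonnegative for every parallel game, prior and policy.

### D. Illustrative Example

Take two edges and $r=2$. Independently, each has latency $1+3x$ or $5+x$ with equal probability. Both latencies have marginal cost $7$ at $x=1$, so the equal split is optimal in every state.

Levy $\tau=\lambda x\ell'$ with $\lambda\ge0$. Uninformed users split equally. Informed users facing two different edges put $\frac12+\frac1{1+\lambda}$ on the steeper one. The benefit of full revelation is therefore
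$$-\frac12\left(\frac{1-\lambda}{1+\lambda}\right)^2,$$
which is negative for every $\lambda\neq1$.

### E. Summary of Contributions

In Section III, Theorem 1 characterizes the safe local mechanisms, and Theorem 2 specializes the characterization to nonnegative tolls. In Section IV, Theorem 3 gives the exact worst-case harm of unit-free mechanisms and the least worst-case harm under a toll budget. Section V gives a mechanism that handles the example above perfectly and is still unsafe. All proofs are in the appendix.

## III. Safe Incentives

A *priority rule* is a family of nondecreasing functions $q_k:(0,\infty)\to\mathbb R$, one per class, each bounded below. It assigns to each game the menu
$$\mathcal F_q(G)=\arg\min_f Q(f),\qquad Q(f)=\sum_e\int_0^{f_e}q_{k(e)}(x)\,dx .$$
The menu does not depend on latencies or beliefs.

**Theorem 1.** *For a local mechanism $T$, the following are equivalent.*

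*(i) $T$ is safe.*

*(ii) The benefit is nonnegative whenever there are two edges and their coefficient vectors are independent under the prior.*

*(iii) There is a priority rule $q$ such that, for every parallel game $G$ and belief $\mu$,*
$$f^T(\mu)=\arg\min_{f\in\mathcal F_q(G)}\mathcal L(f;\mu). \tag{2}$$

*Moreover, every priority rule satisfies (2) for some local mechanism.*

With a single class, constant $q$ gives optimal routing. Strictly increasing $q$ forces the equal split, so information has no effect. Between these extremes lie quota systems. For instance, $q(x)=\lceil x\rceil$ routes optimally subject to
$$\lfloor r/|E|\rfloor\le f_e\le\lceil r/|E|\rceil .$$

That optimizing over a fixed menu makes information valuable is Blackwell's classical observation [9] (see also [8]). The content of Theorem 1 is the converse. One consequence is that a local mechanism under which information is never worse than silence also makes every refinement of a policy weakly beneficial.

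Our next result shows that the quota systems need subsidies.

**Theorem 2.** *Let $T$ be a local mechanism with $\tau\ge0$.*

*(a) $T$ is safe if and only if $c_k(x;\nu)=h(m(x;\nu))$ for one strictly increasing function $h$ common to all classes. In that case it induces the optimal flow in every parallel game, under every belief.*

*(b) The benefit is nonnegative on all source–terminal networks, for all demands, priors and policies, if and only if for some constant $\kappa\ge1$,*
$$\tau_k(x;\nu)=(\kappa-1)\,\ell(x;\nu)+\kappa\,x\,\ell'(x;\nu).$$

Thus local tolls cannot make information harmless without making routing fully efficient. Two impossibility results hold even when subsidies are allowed.

**Corollary 1.** *No local mechanism whose charges ignore the belief is safe. Also, no charges $\tau$ make both $\lambda\tau$ and $\lambda'\tau$ safe local mechanisms for two numbers $\lambda\ne\lambda'$.*

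The second statement says that safety is unattainable if the population's price sensitivity might take either of two values. Incentives that do not adapt to the signal are also discussed in [2].

**Remark 1.** Locality cannot be dropped. An operator who sees the whole network can induce any flow with nonnegative tolls. Let it choose the flow between the equal split and the optimum whose expected latency is the average of theirs. That average is concave in the mean coefficients, so information never hurts. Yet on two affine edges this rule moves only a fraction $1-1/\sqrt2$ of the way to an interior optimum, so it is not optimal even among the flows it uses.

The proofs rest on three lemmas, each of which assumes (ii). The first says that user costs depend on beliefs only through the current marginal cost.

**Lemma 1.** *There are functions $\Psi_k^\pm:(0,\infty)^2\to\mathbb R$ with $c_k^\pm(x;\nu)=\Psi_k^\pm(x,m(x;\nu))$ for all $x>0$. Both are nondecreasing in their second argument, $\Psi_k^-$ is lower semicontinuous, and $\Psi_k^+$ is upper semicontinuous.*

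Call a pair $\xi=(k,x)$ with $x>0$ a *site*, and put
$$I_\xi(u)=[\Psi_k^-(x,u),\Psi_k^+(x,u)].$$
These are the prices at which a class-$k$ edge carries flow $x$ when its marginal cost there is $u$. The second lemma says that an equilibrium that tolerates some gap in marginal costs tolerates every gap of the same sign.

**Lemma 2.** *Let $\xi,\xi'$ be sites, possibly equal. If $I_\xi(u)\cap I_{\xi'}(u')\neq\emptyset$ for one pair $0<u<u'$, then this holds for every such pair.*

Call $\xi$ *rigid* if the intervals $I_\xi(u)$, $u>0$, have a common point, and *flexible* otherwise.

**Lemma 3.**

*(a) If $\xi$ is flexible, the intervals $I_\xi(u)$ are disjoint and their union is an open interval $J_\xi$, called a* tier. *The map $M_\xi:J_\xi\to(0,\infty)$ that equals $u$ on $I_\xi(u)$ is nondecreasing and onto.*

*(b) Two tiers that intersect are equal and carry the same map, which we denote $M_J$.*

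*(c) If some $I_\xi(u)$ is contained in a tier $J$, then $\xi$ is flexible and $J_\xi=J$.*

## IV. Unsafe Incentives

Define the *harm* of a mechanism by
$$H(T)=\sup\frac{\mathcal L^T(\pi)}{\mathcal L^T(\emptyset)},$$
where the supremum runs over parallel games, priors and policies. Safety means $H(T)=1$. Let $\mathrm{PoA}(T)$ be the supremum of $\mathcal L(f^T(\alpha);\alpha)/\min_f\mathcal L(f;\alpha)$ over parallel games with known coefficients.

For $\lambda>0$, let $a^{(\lambda)}$ be the coefficient vector of $x\mapsto\ell(\lambda x;a)$. A local mechanism is *unit-free* if it has a single class, depends on $\nu$ only through its mean, and satisfies $\tau(x;a^{(\lambda)})=\tau(\lambda x;a)$. Examples are zero tolls, scaled marginal-cost tolls and the capped toll $\min\{x\ell',\beta\ell\}$.

**Theorem 3.**

*(a) Every unit-free mechanism satisfies $H(T)=\mathrm{PoA}(T)$.*

*(b) Let $0\le\beta\le D$. Among all local mechanisms with $0\le\tau\le\beta\ell$, unit-free or not,*
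$$\min_T H(T)=\left[1+\beta-D\left(\frac{1+\beta}{1+D}\right)^{\frac{D+1}{D}}\right]^{-1}. \tag{3}$$
*The minimum is attained by $\tau=(\beta/D)\,x\ell'$.*

*In both parts, the lower bounds are approached by full revelation on independent, identically distributed edges.*

The inequality $H\le\mathrm{PoA}$ follows the argument of [4], [5]. The new statement is that equality holds for each unit-free mechanism: all the inefficiency it permits can be produced by informing users who were routing almost optimally.

The right side of (3) is known as a price of anarchy for restricted tolls [7], [10]. It equals $4/((1+\beta)(3-\beta))$ for affine latencies, and it exceeds $1$ whenever $\beta<D$. For quartic latencies, safe local tolls therefore need a budget of four times the travel time.

## V. Numerical Example

Add a belief-independent surcharge to the marginal-cost toll, so that $\tau=x\ell'+2x$. The resulting cost $c=m+2x$ satisfies the conclusion of Lemma 1, and it routes optimally in the example of Section II-D.

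Now let $r=2$ and $\ell_2(x)=33+x$, and let $\ell_1$ be $29+x$ or $1+9x$ with equal probability.

| Users' knowledge | Expected $\ell_1$ | Flow on edge 1 | Expected total latency |
|---|---|---|---|
| First state | $29+x$ | $3/2$ | $125/2$ |
| Second state | $1+9x$ | $5/3$ | $340/9$ |
| No signal | $15+5x$ | $13/8$ | $1603/32$ |

The benefit of revealing the state is $-13/288$. The flow responds to beliefs while the marginal costs of the two edges differ, which is the behavior that Lemma 2 excludes.

## VI. Conclusion

On parallel networks, a local mechanism protects against harmful information exactly when it optimizes within a menu fixed by priorities. Without subsidies it must route optimally, and a toll budget too small for that carries the exact risk (3). These results use the requirement that one rule serve every demand and prior. We leave open the characterization for mechanisms tuned to a known demand or prior, and for private signals.

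## Appendix

### Proof of Lemma 1

Fix a class and omit it from the notation.

*Step 1: comparison at equal flows.* Let $s>0$, let $\nu$ be a belief, and let $\gamma\in\mathcal A$ satisfy $\nu(\{\gamma\})=0$. Take two edges with $r=2s$, drawn independently from $\frac12\nu+\frac12\delta_\gamma$. Announce for each edge whether its coefficient vector equals $\gamma$.

When the two edges carry the same belief, uniqueness gives the flow $(s,s)$. This covers the case of no signal and two of the four signals. The other two signals are mirror images. If they put flow $y$ on the edge with belief $\nu$, the benefit is $\frac12(F(s)-F(y))$, where
$$F(z)=z\,\ell(z;\nu)+(2s-z)\,\ell(2s-z;\gamma).$$
So $F(y)\le F(s)$ by (ii). The function $F$ is convex with $F'(s)=m(s;\nu)-m(s;\gamma)$. If $F'(s)<0$, then $y\ge s$, and (1) gives
$$c^-(s;\nu)\le c^-(y;\nu)\le c^+(2s-y;\gamma)\le c^+(s;\gamma).$$
Hence
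$$m(s;\nu)<m(s;\gamma)\ \Longrightarrow\ c^-(s;\nu)\le c^+(s;\gamma). \tag{4}$$
The case $F'(s)>0$ gives (4) with $\nu$ and $\gamma$ exchanged.

*Step 2: comparison at different flows.* We claim that for any beliefs $\nu,\nu'$,
$$0<x<x',\quad m(x;\nu)<m(x';\nu')\ \Longrightarrow\ c^+(x;\nu)<c^-(x';\nu'). \tag{5}$$
Choose $x<s<s'<x'$ with $m(s;\nu)<m(s';\nu')$. Consider the set of $\gamma\in\mathcal A$ with $m(s;\nu)<m(s;\gamma)$ and $m(s';\gamma)<m(s';\nu')$. It is open, and it contains suitable nearly constant latencies. It therefore contains a point $\gamma$ that is an atom of neither belief. By (4),
$$c^+(x;\nu)<c^-(s;\nu)\le c^+(s;\gamma)<c^-(s';\gamma)\le c^+(s';\nu')<c^-(x';\nu').$$

*Step 3: construction.* Define
$$\Psi^-(x,u)=\sup\{c(z;\nu'):0<z<x,\ m(z;\nu')<u\},$$
$$\Psi^+(x,u)=\inf\{c(z;\nu'):z>x,\ m(z;\nu')>u\}.$$
Every $(x,u)\in(0,\infty)^2$ has $u=m(x;\nu)$ for some $\nu$. For any such $\nu$, (5) gives $\Psi^-(x,u)\le c^-(x;\nu)$ and $\Psi^+(x,u)\ge c^+(x;\nu)$. Taking $\nu'=\nu$ and $z\to x$ gives equality in both.

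Monotonicity in $u$ is immediate. Semicontinuity holds because a pair $(z,\nu')$ that is admissible at $(x,u)$ remains admissible nearby. ∎

### Proof of Lemma 2

Write $\xi=(k,x)$ and $\xi'=(k',x')$. Let $W=\{(u,u'):0<u<u'\}$, and let $S\subseteq W$ be the set where the two intervals meet. By semicontinuity, $S$ is closed in $W$. Since $W$ is connected, it suffices to show that $S$ is open.

Take two edges of classes $k,k'$ with $r=x+x'$. Let $y(a,b)$ be the Nash flow on the first edge when the coefficients are known to be $a$ and $b$. Given $(u,u')\in S$, choose $a^\circ,b^\circ$ with $m(x;a^\circ)=u$ and $m(x';b^\circ)=u'$. Then $y(a^\circ,b^\circ)=x$ by (1).

We will show that near this point $y$ does not depend on the constant terms $a_0,b_0$. Varying those terms moves $(u,u')$ over a neighborhood, so this proves that $S$ is open.

*Step 1: continuity.* For small $\delta>0$, condition (1) and strict monotonicity give
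$$c_k^+(x-\delta;a^\circ)<c_{k'}^-(x'+\delta;b^\circ).$$
By Lemma 1 this inequality persists near $(a^\circ,b^\circ)$, where it forces $y>x-\delta$. Symmetrically, $y<x+\delta$ nearby. The same argument shows that $y$ is continuous wherever $0<y<r$. So there is an open box around $(a^\circ,b^\circ)$ on which $y$ is continuous, $0<y<r$, and
$$\Delta:=m(y;a)-m(r-y;b)<0 .$$

*Step 2: regularity.* Work in this box, fix $b$, and put
$$F(z,a)=z\,\ell(z;a)+(r-z)\,\ell(r-z;b),\qquad\Lambda(a)=F(y(a),a).$$
By Lemma 1, flows depend on beliefs only through their means. Applying (ii) to full revelation of two-point priors on the first edge shows that $\Lambda$ is concave. It is therefore locally Lipschitz and differentiable almost everywhere.

Since $\partial_zF=\Delta\ne0$ and $y$ is continuous, the implicit function theorem expresses $y(a)$ locally as a smooth function of $(\Lambda(a),a)$. So $y$ is locally Lipschitz and is differentiable wherever $\Lambda$ is. At such points, writing $\partial_0=\partial/\partial a_0$,
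$$\partial_0\Lambda=y+\Delta\,\partial_0y. \tag{6}$$

*Step 3: changing the slope.* For small $|t|$, obtain $a[t]$ from $a$ by replacing $(a_0,a_1)$ with $(a_0-2t\,y(a),\,a_1+t)$. This leaves the marginal cost at flow $y(a)$ unchanged. By Lemma 1 and (1),
$$y(a[t])=y(a). \tag{7}$$
Consequently $\Delta$ is constant and $\Lambda$ is affine along the open segment $t\mapsto a[t]$.

A concave function that is affine on an open segment has the same supergradients at all points of the segment. Indeed, the gap between the function and an affine majorant touching it at one such point is nonnegative and affine on the segment. It vanishes at an interior point, so it vanishes throughout.

Now suppose that $\Lambda$ is differentiable at $a$. Then it is differentiable at $a[t]$ with the same gradient, and (6) gives
$$\partial_0y(a[t])=\partial_0y(a)=:w.$$
Differentiating (7) with respect to $a_0$ gives $w(1-2tw)=w$. Taking $t\ne0$ yields $w=0$.

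Thus the locally Lipschitz function $y(\cdot,b)$ has $\partial_0y=0$ almost everywhere, so it does not depend on $a_0$ in the box. The argument used only $\Delta\neq0$, so it applies to $b_0$ as well. ∎

### Proof of Lemma 3

(a) Suppose two of the intervals $I_\xi(u)$ meet. By Lemma 2 with $\xi'=\xi$, every two of them meet. Pairwise intersecting compact intervals have a common point, so $\xi$ is rigid.

For flexible $\xi$ the intervals are therefore disjoint, and they increase with $u$. Suppose a number $p$ lay between two of them but in none. Then $\{u:\Psi_k^+(x,u)<p\}$ and $\{u:\Psi_k^-(x,u)>p\}$ would split $(0,\infty)$ into two nonempty open sets, which is impossible. So the union is an interval. It has no largest or smallest element, because $u$ has none. The claims about $M_\xi$ follow.

(b) Suppose $p\in J_\xi\cap J_{\xi'}$ and $M_\xi(p)<M_{\xi'}(p)$. By Lemma 2, each of $I_{\xi'}(3)$ and $I_{\xi'}(4)$ meets both $I_\xi(1)$ and $I_\xi(2)$. Both then contain the gap between $I_\xi(1)$ and $I_\xi(2)$, which contradicts their disjointness. By symmetry, the two maps agree on $J_\xi\cap J_{\xi'}$.

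Suppose the tiers intersect and $\sup J_\xi<\sup J_{\xi'}$. As $p\uparrow\sup J_\xi$, we have $M_\xi(p)\to\infty$ while $M_{\xi'}(p)$ stays bounded, a contradiction. The lower endpoints agree for the same reason, since each map tends to $0$ at its own lower endpoint.

(c) Let $J=J_{\xi'}$, and suppose $\xi$ is rigid with common point $p$. Then $p\in J$. With $u'=M_J(p)$ we have $p\in I_\xi(u'/2)\cap I_{\xi'}(u')$. By Lemma 2, $I_\xi(u)$ meets $I_{\xi'}(u'')$ for every $u''>u$. This makes the nondecreasing map $M_J$ unbounded on a compact subinterval of $J$, which is impossible. So $\xi$ is flexible, and $J_\xi=J$ by (b). ∎

### Proof of Theorem 1

(i)⇒(ii) is immediate.

(iii)⇒(i). The flow $f^T(\mu_0)$ belongs to the menu, so $\mathcal L(f^T(\mu_i);\mu_i)\le\mathcal L(f^T(\mu_0);\mu_i)$ for each $i$. Averaging over $i$ gives $\mathcal L^T(\pi)\le\mathcal L^T(\emptyset)$.

(ii)⇒(iii). Distinct tiers are disjoint open intervals. Let $\phi:\mathbb R\to\mathbb R$ collapse each tier to one of its own points and fix all other numbers. Then $\phi$ is nondecreasing, and it identifies two distinct numbers only if they share a tier. Fix a reference belief $\nu^\circ$ and set
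$$q_k(x)=\phi(c_k(x;\nu^\circ)).$$
This is a priority rule.

For any $\nu$, we have $\phi(c_k(x;\nu))=q_k(x)$ at every $x$ where both $c_k(\cdot;\nu)$ and $c_k(\cdot;\nu^\circ)$ are continuous. Indeed, if $(k,x)$ is flexible, both costs lie in its tier. If it is rigid, both equal its common point. The identity therefore holds for all but countably many $x$.

Let $f=f^T(\mu)$ have price $p$. Then $c_e(x)<p$ for $0<x<f_e$, and $c_e(x)>p$ for $x>f_e$. Any flow $g$ has the same total as $f$, so
$$Q(g)-Q(f)=\sum_e\int_{f_e}^{g_e}\big[\phi(c_e(x))-\phi(p)\big]\,dx .$$
Each oriented integral is nonnegative. Hence $f\in\mathcal F_q(G)$.

Suppose that $g\neq f$ also lies in $\mathcal F_q(G)$. Then every integral vanishes. By monotonicity, $\phi(c_e(x))=\phi(p)$ for all $x$ strictly between $f_e$ and $g_e$. Since $c_e(x)\ne p$, the price $p$ lies in a tier $J$ that contains all these costs.

As $x$ ranges over an open interval, $J$ also contains each interval $[c_e^-(x),c_e^+(x)]$. Lemma 3(c) then gives $m_e(x)=M_J(c_e(x))$. Since $M_J$ is nondecreasing,
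$$\mathcal L(g;\mu)-\mathcal L(f;\mu)=\sum_e\int_{f_e}^{g_e}\big[M_J(c_e(x))-M_J(p)\big]\,dx\ge0 .$$
The minimizer is unique because $\mathcal L$ is strictly convex and the menu is convex. This proves (2).

*Every priority rule occurs.* Let $v_1,v_2,\dots$ list the at most countably many values that some $q_k$ takes on a nondegenerate interval. Put $\omega(v_j)=2^{-j}$ and $\omega=0$ elsewhere, and define
$$R(v,u)=v+\sum_{j:\,v_j<v}2^{-j}+\omega(v)\frac{u}{1+u}.$$
Then $R(v,u)<R(v',u')$ whenever $v<v'$. Also, $R(v,\cdot)$ is nondecreasing, and it is strictly increasing when $v$ is some $v_j$. So $x\mapsto R(q_k(x),m(x;\nu))$ is strictly increasing and bounded below. Let $c_k(\cdot;\nu)$ be its left-continuous version.

Suppose the minimizer $f$ in (2) violated (1), so that $c_e^-(f_e)>c_{e'}^+(f_{e'})$ for some edges $e,e'$. For all small $t>0$, the pair $(q,m)$ of edge $e$ at $f_e-t$ would then be lexicographically larger than that of edge $e'$ at $f_{e'}+t$. Moving a little flow from $e$ to $e'$ would either lower $Q$, or preserve $Q$ and lower $\mathcal L$. Both contradict the choice of $f$. ∎

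### Proof of Theorem 2

(a) Suppose $T$ is safe. Since $c\ge\ell\ge m/(D+1)$, we have $\Psi_k^-(x,u)\to\infty$ as $u\to\infty$. So every site is flexible and every tier is unbounded above. By Lemma 3(b) there is a single tier $J$, and $I_\xi(u)=M_J^{-1}(u)$ for every site $\xi$. Take $h(u)=\min M_J^{-1}(u)$.

Conversely, let $c=h(m)$ and let $f$ be optimal. If $f_e>0$, then $m_e(f_e)<m_{e'}(z)$ for all $e'$ and all $z>f_{e'}$. Hence $c_e^-(f_e)\le c_{e'}^+(f_{e'})$, so $f$ is the Nash flow. Thus (2) holds with $q\equiv0$, and $T$ is safe.

(b) Suppose the benefit is nonnegative on all networks. By (a), $c=h(m)$. Fix $t\in(0,1)$ and introduce a new class. An edge of this class with coefficients $a$ stands for two ordinary edges in series, with coefficients $ta$ and $(1-t)a$. Its user cost is
$$h(tm)+h((1-t)m)\ge\ell .$$
The enlarged mechanism is local and has nonnegative tolls. It is safe, because each of its parallel games is a game of $T$ on a subdivided network.

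By (a), all its classes share one function of $m$, so $h(u)=h(tu)+h((1-t)u)$ for all $u>0$. Since $t$ was arbitrary, $h$ is additive. An increasing additive function on $(0,\infty)$ has the form $h(u)=\kappa u$. The ratio $\ell/m$ can be arbitrarily close to $1$, so $\tau\ge0$ forces $\kappa\ge1$.

Conversely, if $c=\kappa m$, the potential equals $\kappa\mathcal L$ on every network. Nash flows are then optimal, and the argument for (iii)⇒(i) applies. ∎

### Proof of Corollary 1

In either case, Lemma 1 would make $\ell(x;a)$ a function of $(x,m(x;a))$ within a class. In the first case this follows from $\ell=c-\tau$. In the second it follows from
$$(\lambda'-\lambda)\ell=\lambda'(\ell+\lambda\tau)-\lambda(\ell+\lambda'\tau).$$
But replacing $(a_0,a_1)$ by $(a_0-2tx,\,a_1+t)$ preserves $m(x;a)$ and changes $\ell(x;a)$ by $-tx$. ∎

### Proof of Theorem 3

(a) The mechanism depends only on means, so for each signal
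$$\mathcal L(f^T(\mu_i);\mu_i)\le\mathrm{PoA}(T)\,\mathcal L(f^T(\mu_0);\mu_i).$$
Averaging gives $H(T)\le\mathrm{PoA}(T)$.

For the reverse inequality, fix a game with known coefficients $\alpha$, demand $r$ and Nash flow $f$. Let $g$ be any flow with positive entries, and put $w_e=g_e/r$. Build a new game with $N$ edges and demand $N$. Independently, each new edge has *type* $e$ with probability $w_e$, in which case its latency is $z\mapsto\ell(g_ez;\alpha_e)$.

With no signal, every edge carries one unit. The expected total latency per edge is
$$\sum_ew_e\,\ell(g_e;\alpha_e)=\mathcal L(g;\alpha)/r .$$

Under full revelation, let $\hat w$ be the vector of empirical type frequencies, and suppose its entries are positive. By uniqueness, all edges of type $e$ carry a common flow $y_e$. Since $T$ is unit-free, $y$ is the unique minimizer of
$$\sum_e\hat w_e\int_0^{y_e}c(g_ez;\alpha_e)\,dz\quad\text{subject to}\quad y\ge0,\ \ \sum_e\hat w_ey_e=1 .$$
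By Berge's maximum theorem, $y$ is continuous in $\hat w$.

At $\hat w=w$, the change of variables $y_e\mapsto g_ey_e$ turns this problem into the potential minimization of the original game. So $g_ey_e=f_e$, and the total latency per edge is $\mathcal L(f;\alpha)/r$. As $N\to\infty$, we have $\hat w\to w$ almost surely, and Fatou's lemma gives
$$H(T)\ge\frac{\mathcal L(f;\alpha)}{\mathcal L(g;\alpha)}.$$
Let $g$ tend to the optimal flow, and take the supremum over games.

(b) The toll $(\beta/D)x\ell'$ is unit-free and lies in $[0,\beta\ell]$. We use [7, Theorem 3] with unit price sensitivities. It states that on parallel networks with polynomial latencies of degree at most $D$, the toll $\lambda x\ell'$ with $\lambda\in[0,1]$ has price of anarchy
$$\left[1+D\lambda-D\left(\frac{1+D\lambda}{1+D}\right)^{\frac{D+1}{D}}\right]^{-1}.$$
With $\lambda=\beta/D$, part (a) gives the upper bound in (3).

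For the lower bound, let $T$ be any local mechanism within the budget. The case $\beta=D$ is trivial, so assume $\beta<D$ and define $t\in(0,1)$ by $t^D=(1+\beta)/(1+D)$. Put $P(z)=\sum_{d\in\mathcal D}z^d$. Given $\eta>0$, choose $\varepsilon>0$ with $(1+\beta)\,\varepsilon P(1/t)<\eta$.

Take $N$ independent edges of one class, with demand $N$. Each is *fast* with probability $t$, with latency $(tz)^D+\varepsilon P(z)$. Otherwise it is *slow*, with latency $1+\beta+\eta+\varepsilon P(z)$.

With no signal, every edge carries one unit. The expected total latency per edge is at most
$$t^{D+1}+(1-t)(1+\beta)+2\eta=1+\beta-Dt^{D+1}+2\eta .$$

Now reveal the state, and let $\hat t$ be the fraction of fast edges. With probability tending to one,
$$(1+\beta)\big[(t/\hat t)^D+\varepsilon P(1/\hat t)\big]<1+\beta+\eta .$$
On this event, a fast edge carrying $1/\hat t$ costs less than an empty slow edge under any tolls within the budget. So the Nash flow spreads all traffic equally over the fast edges. Its total latency per edge is at least $(t/\hat t)^D$, which tends to $1$ in probability. Hence
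$$H(T)\ge\big(1+\beta-Dt^{D+1}+2\eta\big)^{-1}.$$
Letting $\eta\to0$ proves (3). ∎
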